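# A Parameter-Free Sample for Lifted COUNT Workloads: Tight Bounds on the Cost of Not Tuning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A precomputed sample can be made robust by optimizing it for a *lifted* workload, in which each logged query keeps its own records with probability δ and picks up other records with probability γ. Such a sample must be tuned to δ, γ and an error metric. We determine how much space it takes to do without this tuning. Consider COUNT workloads with query weights at least 1/q and with r fundamental regions, and measure error by an $L_p$ mean of the queries' root mean squared relative errors. We construct one stratified sample of $O(k\log q/\sqrt{\log\log q})+r$ records that, for all δ, γ and p simultaneously, is at least as accurate as every unbiased sample of size k tuned to those values. If p is known, the factor multiplying k drops to $O(\log q/\log\log q)$. If γ is known it drops to $O(\sqrt{\log q})$, and if both are known it is constant. In the worst case, and for large k, these factors cannot be improved even by biased or deterministic samples (for a known metric, whenever p is finite). The results concern the exact error on a finite relation.

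## 1 INTRODUCTION

Decision support systems often answer aggregation queries from a sample chosen in advance with the help of a query log. Future queries will differ from the logged ones, so Chaudhuri, Das and Narasayya [2] proposed to optimize for a randomly perturbed, or *lifted*, workload. Their algorithm STRAT finds a stratified sample that minimizes the mean squared error on this workload.

The approach requires three choices. Two are the lifting parameters δ and γ, which are set by an administrator or by a grid search. The third is the metric: [2] optimizes the $L_2$ error, reports the $L_1$ error, and mentions $L_\infty$ as an alternative. A wrong choice can be expensive.

**Example 1.** Let the workload be one query that selects 0.01% of a very large relation. With δ = 0.9 and γ = 0.01, STRAT takes about 0.03% of its sample from this query. If in fact γ = 0, the rest of the sample is useless, and the mean squared error is over 3000 times that of a correctly tuned sample.

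In this example it suffices to split the space between two samples. With many queries the remedy is less clear, because each value of γ and each metric favors different queries. We therefore ask: *how much larger must one sample be in order to match every tuned sample at once?* We call this factor the *overhead*. A grid over γ and p, with one sample per grid point, suggests an overhead of order $\log n\cdot\log q$ on a relation of n records. Table 1 gives the true worst-case answer for COUNT queries and unbiased competitors. It does not depend on n, and δ never needs to be known.

| | p known | p unknown |
|---|---|---|
| **γ known** | $1$ | $\sqrt{\log q}$ |
| **γ unknown** | $\log q/\log\log q$ | $\log q/\sqrt{\log\log q}$ |

**Table 1. The overhead κ(q), up to constant factors.**

Our main contribution is the second row. It shows that γ is more expensive to ignore than the metric. It also shows that the cost of ignoring both is neither the sum nor the product of the separate costs.

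We discuss related work in Section 2 and state our results in Section 3. Section 4 reduces the problem to one of allocation. Section 5 treats the special case of a known γ, and Section 6 the general case. We prove the lower bounds in Section 7, describe extensions in Section 8, and conclude in Section 9.

## 2 RELATED WORK

Lifted workloads, fundamental regions and STRAT are from [2], which has a journal version [3]. The allocation there is optimal for one given setting of the parameters. CVOPT [9] optimizes either the $\ell_2$ or the $\ell_\infty$ norm of the coefficients of variation of a set of answers, and our metrics follow this convention. It produces a different sample for each norm.

Congressional sampling [1] serves several groupings by taking the largest of their allocations. Cohen's multi-objective samples [4] develop this idea, and we take the term overhead from that paper. Cohen proves a tight logarithmic overhead for the family of all monotone statistics. The guarantee there is a variance bound for each statistic, whereas we compete with samples optimized for a whole workload. We know of no earlier bound on the overhead of serving all lifting parameters.

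Approximating all norms at once has been studied for clustering and other combinatorial problems [6,7,8], where a doubling argument typically loses a logarithmic factor. Our Lemma 3 instead uses the fact that a convex function can be approximated by few chords [10]. Štefankovič, Vempala and Vigoda [11] used this fact to obtain a square-root saving in annealing schedules, and Lemma 3 adapts their idea. Lemma 1(b) is a version of the Godambe–Joshi bound [5].

## 3 MODEL AND PROBLEM FORMULATION

### 3.1 Preliminaries

A relation R has n records. A workload **W** consists of COUNT queries, which we identify with nonempty sets $Q_i\subseteq R$. The queries have weights $w_i\ge 1/q$ that sum to 1. For example, **W** may be a log of q queries, with repetitions allowed. We assume $q\ge16$.

The *fundamental regions* $R_1,\dots,R_r$ are the maximal sets of records that belong to exactly the same queries. We write $n_j=|R_j|$, and we call $\nu_j=n_j/n$ and $s_i=|Q_i|/n$ the *masses* of a region and of a query.

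Let $\delta\in[\frac12,1]$ and $\gamma\in[0,\frac12]$. The lifted version of $Q_i$ selects each record t independently with probability $\rho_t$, which is δ for $t\in Q_i$ and γ otherwise. Let $Z_t$ indicate that t is selected, and let $N=\sum_tZ_t$.

A *sampling scheme* is a random vector $X\in\mathbb R^R$ of scale factors, independent of Z. It estimates N by $\sum_tZ_tX_t$. Its *size* is the expected number of nonzero entries, and it is *unbiased* if $EX_t=1$ for all t. A *stratified sample* draws $k_j\ge1$ records uniformly without replacement from each $R_j$ and gives them scale factor $n_j/k_j$.

### 3.2 Error Metrics

The mean squared relative error on the lifted version of $Q_i$ is

$$\mathrm{MSE}_i=E\Big[\Big(\sum_t Z_t(X_t-1)\Big)^2\Big/N^2\Big],$$

where an empty query contributes zero. For $1\le p\le\infty$, the *$L_p$ error* is $(\sum_iw_i\,\mathrm{MSE}_i^{p/2})^{1/p}$. For p = 2 this is the objective of [2]. For other p, the $L_p$ mean is taken across logged queries, while the error of each query remains a root mean square.

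It is convenient to put $\theta=2/p\in[0,2]$. For a nonnegative vector v indexed by some set of queries, define

$$[v]_\theta=\Big(\sum_iw_iv_i^{1/\theta}\Big)^\theta,\qquad [v]_0=\max_iv_i .$$

The squared $L_p$ error is then $[\mathrm{MSE}]_\theta$. By Minkowski's inequality, $\sqrt{[v]_\theta}$ is subadditive in v. By Hölder's inequality, $\ln[v]_\theta$ is convex in θ for $v\ne0$.

### 3.3 Problem Formulation

> **Problem: UNTUNEDSAMP**
> **Input:** R, **W**, k, and whichever of γ and p are known.
> **Output:** One sampling scheme whose $L_p$ error, for every δ and every value of the unknown parameters, is at most that of every unbiased scheme of size at most k.

The competing scheme may depend on δ, γ and p, and need not be stratified.

**Theorem 1:** In each case of Table 1, UNTUNEDSAMP is solved by a stratified sample of at most $C\kappa(q)k+r$ records, where C is an absolute constant.

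**Theorem 2:** Fix $\delta\in[\frac12,1)$ and one of the following families of settings:

1. γ = 0 and all $p\in[1,2]$;
2. all γ and one fixed $p\in[1,\infty)$;
3. all γ and all $p\in[1,2]$.

Let κ(q) be the corresponding entry of Table 1. For all sufficiently large q, and all k sufficiently large in terms of q, there are a relation and a workload with weights at least 1/q and with $r\le k$ that have the following property. Any scheme, biased or not, that in every setting of the family is as accurate as the best stratified sample of at most k records has size $\Omega(\kappa(q)k)$. The implied constant depends only on δ and, in case 2, on p.

## 4 REDUCING THE PROBLEM TO ALLOCATION

### 4.1 A Formula for the Error

An *allocation* is a vector $x\in(0,\infty)^r$, meant to assign $kx_j$ records to $R_j$. Its size is $|x|=\sum_jx_j$. Let $f=k/n$ and $\mu_i=\delta s_i+\gamma(1-s_i)$, and define

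$$\phi_j(x)=\nu_j\Big(\frac{\nu_j}{x_j}-f\Big)_+,\qquad A_i=\sum_{R_j\subseteq Q_i}\phi_j,\qquad B_i=\sum_{R_j\not\subseteq Q_i}\phi_j,$$

$$V_i(x)=\frac{\delta(1-\delta)A_i(x)+\gamma(1-\gamma)B_i(x)}{\mu_i^2}.$$

With f replaced by 0, $V_i/k$ is the large-population formula of [2, Lemma 3]. Each $V_i$ is nonincreasing in x, and $V_i(cx)\le V_i(x)/c$ for $c\ge1$. We will compare against the compact set

$$\mathcal Y=\{y:\ y\ge\nu,\ |y|\le2\}.$$

**Lemma 1:** (a) The stratified sample with $k_j=\min(n_j,\lceil kx_j\rceil)$ has $\mathrm{MSE}_i\le12V_i(x)/k$ for all i.
(b) For every unbiased scheme of size at most k, there is a $y\in\mathcal Y$ such that $\mathrm{MSE}_i\ge V_i(y)/(9k)$ for all i.

**Proof:** Fix i and let $M=E[ZZ^\top/N^2]$, so that $\mathrm{MSE}_i=E[(X-\mathbf 1)^\top M(X-\mathbf 1)]$. For $N\ge1$ we have $N^{-2}=\int_0^\infty ue^{-uN}du$. When the law of Z is reweighted by $e^{-uN}$, the $Z_t$ remain independent, with means

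$$\tilde\rho_t(u)=\frac{\rho_te^{-u}}{1-\rho_t+\rho_te^{-u}}.$$

Writing $\psi(u)=Ee^{-uN}$, we obtain

$$M=\int_0^\infty u\,\psi\,\tilde\rho\tilde\rho^\top du+\mathrm{diag}(d),\qquad d_t=\int_0^\infty u\,\psi\,\tilde\rho_t(1-\tilde\rho_t)\,du. \tag{1}$$

(a) The vector $\tilde\rho$ is constant on each region, and $X-\mathbf 1$ sums to zero on each region. So only the diagonal term in (1) contributes, and $E(X_t-1)^2=n_j/k_j-1$ for $t\in R_j$. Regions with one record contribute nothing.

Otherwise take $t'\ne t$ in the same region, and let $N'$ count the selected records other than t and $t'$. Then

$$d_t=M_{tt}-M_{tt'}=\rho_t(1-\rho_t)\,E(1+N')^{-2}.$$

Since $N\le N'+2$ and $EN=n\mu_i$,

$$E(1+N')^{-2}\le E\frac{12}{(N+1)(N+2)}=12\int_0^1u\,E(1-u)^Ndu\le12\int_0^\infty ue^{-un\mu_i}du=\frac{12}{(n\mu_i)^2}. \tag{2}$$

Summing over the records gives (a).

(b) The first term in (1) is positive semidefinite. Also $\tilde\rho_t(1-\tilde\rho_t)\ge\rho_t(1-\rho_t)e^{-u}$. By Jensen's inequality and $n\mu_i\ge\frac12$,

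$$d_t\ge\rho_t(1-\rho_t)\,E(1+N)^{-2}\ge\frac{\rho_t(1-\rho_t)}{9(n\mu_i)^2}.$$

Let $\pi_t=\Pr(X_t\ne0)$ and $y'_j=\frac1k\sum_{t\in R_j}\pi_t$. Cauchy–Schwarz gives $E(X_t-1)^2\ge1/\pi_t-1$ and $\sum_{t\in R_j}1/\pi_t\ge n_j^2/(ky_j')$. Hence $\mathrm{MSE}_i\ge V_i(y')/(9k)$. Take $y=y'+\nu$. ■

To prove Theorem 1, it now suffices to find an allocation x with $|x|=O(\kappa(q))$ such that, in all relevant settings,

$$[V(x)]_\theta\le C_0\,[V(y)]_\theta\quad\text{for all }y\in\mathcal Y, \tag{3}$$

with $C_0\ge1$ an absolute constant. We then draw the stratified sample for $108\,C_0\,x$. We may assume $f\le\frac18$, since otherwise we can store all of R.

### 4.2 Eliminating δ

Call a query *narrow* if $s_i\le\frac12$, and *wide* otherwise. Define

$$b_i(x)=B_i(x)\ \text{ for wide } i,\qquad c_i(x)=\frac{A_i(x)}{(s_i+\gamma)^2},\quad\beta_i=\frac{\gamma}{(s_i+\gamma)^2}\ \text{ for narrow } i.$$

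The vector b involves neither δ nor γ. The vectors c and β involve only γ.

**Lemma 2:** Fix γ and θ. Suppose that $x\ge\nu$, and that for some absolute constant $C_1$ and all $y\in\mathcal Y$,

$$[b(x)]_\theta\le C_1[b(y)]_\theta, \tag{4}$$

$$[c(x)]_\theta\le C_1\max\{[c(y)]_\theta,[\beta]_\theta\}. \tag{5}$$

Then (3) holds for every δ.

**Proof:** Consider a union of regions with total mass $s\ge\frac12$. Over these regions $\sum\phi_j(x)\le s$, while Cauchy–Schwarz gives $\sum\phi_j(y)\ge s^2/2-fs\ge s/8$. We split V(x) into three nonnegative vectors.

The first consists of the A-terms of wide queries and the B-terms of narrow queries. By the preceding observation, it is at most 8V(y) in every coordinate.

The second consists of the B-terms of wide queries, for which $\frac14\le\mu_i\le1$. It is at most $16\gamma(1-\gamma)b(x)$, and $\gamma(1-\gamma)b_i(y)\le V_i(y)$. So (4) bounds it.

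The third consists of the A-terms of narrow queries, for which $(s_i+\gamma)/2\le\mu_i\le s_i+\gamma$. It is at most $4\delta(1-\delta)c(x)$, and $\delta(1-\delta)c_i(y)\le V_i(y)$. Moreover $B_i(y)\ge\frac1{16}$, which gives $\beta_i\le32V_i(y)$. So (5) bounds it.

Subadditivity of $\sqrt{[\cdot]_\theta}$ completes the proof. ■

Thus β is, up to a constant, an error that no competitor can avoid. Section 6 relies on this allowance.

## 5 THE SPECIAL CASE OF A KNOWN γ

If θ is also known, let x be the sum of two members of $\mathcal Y$, one minimizing $[b(y)]_\theta$ and one minimizing $[c(y)]_\theta$. Then $|x|\le4$ and Lemma 2 applies.

For an unknown θ we use the next lemma. Its parameter ω will let us pay only for a restricted range of weights in Section 6.

**Lemma 3:** Let v(x) be a vector of nonnegative, continuous, nonincreasing functions of x, indexed by queries of total weight at most U. Let $0<\omega\le U$ and $D\ge\max\{1,\ln(U/\omega)\}$. There is an allocation $x\ge\nu$ with $|x|\le12\sqrt D$ such that, for all $y\in\mathcal Y$ and $\theta\in[0,2]$,

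$$[v(x)]_\theta\le e\cdot\max\{[v(y)]_\theta,\ \omega^\theta[v(y)]_0\}. \tag{6}$$

**Proof:** If $v(y)=0$ for some $y\in\mathcal Y$, take $x=y$. Otherwise let $G_y(\theta)$ be the logarithm of the maximum in (6).

The function $G_y$ is convex and satisfies $G_y(\theta)\ge G_y(0)+\theta\ln\omega$, so its slopes are at least $\ln\omega$. By the power mean inequality, $G_y(\theta)-\theta\ln U$ is nonincreasing. Hence all difference quotients of $F=\min_{y\in\mathcal Y}G_y$ lie in $[\ln\omega,\ln\omega+D]$.

Take a grid on [0,2] that includes the endpoints and has spacing at most 1/(2D). The piecewise linear interpolant of F on this grid is at most $F+\frac12$. So is the lower convex hull $\underline F$ of the grid values. The slopes of $\underline F$ lie in the same interval of length D.

Let $P=\lceil\sqrt D\rceil$. Mark the first and last vertices of the hull. For $l=1,\dots,P-1$, also mark

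- both ends of an edge whose θ-range contains $2l/P$, and
- the left end of the first edge with slope at least $\ln\omega+lD/P$, if there is one.

At most 3P vertices are marked. Between consecutive marked vertices, either the hull is a single edge, or the interval has length at most 2/P and the slopes vary by at most D/P. A chord exceeds a convex function by at most one quarter of the length times the variation in slope. So the chords between consecutive marked vertices lie at most $D/(2P^2)\le\frac12$ above $\underline F$.

At each marked θ choose a $y\in\mathcal Y$ attaining F(θ), and let x be the sum of these allocations. Then $|x|\le6P\le12\sqrt D$. We may assume $v(x)\ne0$. By monotonicity, the convex function $\ln[v(x)]_\theta$ is at most F at each marked θ. It therefore lies below the chords, and hence below F + 1. ■

We call x the *sweep* of v with *floor* ω. With floor 1/q, the second term in (6) is redundant, because $w_i\ge1/q$ implies $[v]_\theta\ge q^{-\theta}[v]_0$. Taking U = 1, the sweeps of b and c with this floor have total size $O(\sqrt{\log q})$, and their sum satisfies (4) and (5) for all θ. This proves the first row of Table 1 in Theorem 1.

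## 6 SOLUTION FOR AN UNKNOWN γ

Condition (4) is handled as before, so it remains to satisfy (5) for all γ. In this section all queries are narrow, and $v_i=A_i/s_i^2$.

Call $Q_i$ *swamped* if $s_i\le\gamma$. Many of the records selected by its lifted version then come from outside $Q_i$, and proportional allocation serves it well. If $Q_i$ is not swamped, then

$$v_i/4\le c_i\le v_i,\qquad\text{and}\qquad v_i(y)\le1/s_i<1/\gamma\ \text{ for } y\in\mathcal Y,\ \gamma>0. \tag{7}$$

The role of γ is thus to decide which queries deserve samples of their own. A separate sweep for each possible decision would be too large. We share sweeps between decisions instead.

### 6.1 Levels and Blocks

Let $m=\max\{2,(\ln q)^{1/4}\}$ and $T=\lfloor\ln q/\ln m\rfloor+1$. Sort the queries by nondecreasing mass, and let $U_i\in[1/q,1]$ be the total weight up to and including $Q_i$. The *level* of $Q_i$ is the integer $\ell\in\{0,\dots,T-1\}$ with

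$$m^{-\ell-1}<U_i\le m^{-\ell}.$$

The queries at levels ℓ and higher have total weight at most $m^{-\ell}$.

A *block* is a dyadic interval $J=\{z2^a,\dots,(z+1)2^a-1\}\subseteq\{0,\dots,T-1\}$, where $a,z\ge0$ are integers. Let $v_J$ be the restriction of v to the levels in J. We sweep $v_J$ using

$$U=m^{-z2^a},\qquad \omega_J=m^{-(z+3)2^a},\qquad D=3\cdot2^a\ln m .$$

Our allocation x is the sum of these sweeps, the sweeps of b and v with floor 1/q, and $m^2\nu$. There are at most $T/2^a$ blocks of length $2^a$, so

$$|x|=O\Big(\sum_{a\ge0}\frac T{2^a}\sqrt{2^a\ln m}+\sqrt{\ln q}+m^2\Big)=O\Big(\frac{\log q}{\sqrt{\log\log q}}\Big).$$

### 6.2 Analysis

**Lemma 4:** The allocation x satisfies (5) for all γ and θ.

**Proof:** Fix $y\in\mathcal Y$. If no query is swamped, (5) follows from (7) and the sweep of v.

Otherwise, let $\bar w>0$ be the total weight of the swamped queries. Each of them has $\beta_i\ge1/(4\gamma)$, so

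$$[\beta]_\theta\ge\bar w^\theta/(4\gamma). \tag{8}$$

Let τ be the level of the last swamped query in the sorted order, so that $m^{-\tau-1}<\bar w\le m^{-\tau}$.

*Levels τ and higher.* These queries have total weight less than $m\bar w$. Since $x\ge m^2\nu$,

$$c_i(x)\le\frac{s_i}{m^2(s_i+\gamma)^2}\le\frac1{4m^2\gamma}.$$

As $\theta\le2$, this part of c(x) has value at most $(m\bar w)^\theta/(4m^2\gamma)\le[\beta]_\theta$.

*Levels below τ.* None of these queries is swamped. Let $v'$ be the restriction of v to them. The binary expansion of τ partitions $\{0,\dots,\tau-1\}$ into blocks of distinct lengths, each satisfying $\tau+1\le(z+2)2^a$. Hence $\omega_J\le\bar w\,m^{-2^a}$ for each of these blocks, and $\sum_J\omega_J\le\bar w$ because $m\ge2$.

By (6) and (7),

$$[v_J(x)]_\theta\le e\max\{[v_J(y)]_\theta,\ \omega_J^\theta/\gamma\}.$$

For θ > 0, raise this to the power 1/θ and sum over the blocks of the partition:

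$$[v'(x)]_\theta^{1/\theta}\le e^{1/\theta}\Big([v'(y)]_\theta^{1/\theta}+\bar w\,\gamma^{-1/\theta}\Big).$$

Consequently

$$[v'(x)]_\theta\le4e\max\{[v'(y)]_\theta,\ \bar w^\theta/\gamma\}\le16e\max\{[c(y)]_\theta,[\beta]_\theta\},$$

where the last step uses (7) and (8). For θ = 0 the same bound follows by taking the maximum over the blocks.

Since $c_i\le v_i$, subadditivity combines the two parts to give (5). ■

If θ is known, we replace each sweep by one member of $\mathcal Y$ that minimizes the corresponding value $[\cdot]_\theta$. This member satisfies (6) for the given θ, so the proof is unchanged. There are at most 2T blocks, and the size becomes $O(T+m^2)=O(\log q/\log\log q)$. This completes the proof of Theorem 1.

For $p=\infty$ the overhead is in fact constant. When some query is swamped, $[c(\nu)]_0\le1/(4\gamma)\le[\beta]_0$, so no blocks are needed.

### 6.3 Pragmatic Issues

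#### 6.3.1 Computing the Sweeps

The minimizations in Lemma 3 can be made convex. Put $\tilde\phi_j(x)=\nu_j\big(\sqrt{\nu_j/x_j}-\sqrt f\big)_+^2$, so that $\phi_j(4x)\le\tilde\phi_j(x)\le\phi_j(x)$. A sweep computed with $\tilde\phi$ and multiplied by 4 therefore satisfies (6) for φ. Each $\sqrt{\tilde\phi_j}$ is convex, and so is the square root of the maximum in (6). A sweep thus takes O(D) convex programs in r variables. The whole construction takes $O(\log q\,\log\log q)$ of them.

#### 6.3.2 Many Fundamental Regions

The term r in Theorem 1 comes from rounding up. It can be removed if δ is known to be at most some $\delta_0<1$. Include each record of $R_j$ independently with probability $\pi_t=\min(1,kx_j/n_j)$ and scale factor $1/\pi_t$. The error is $\sum_tM_{tt}(1/\pi_t-1)$, and the calculation in (2) gives $M_{tt}\le12\rho_t/(n\mu_i)^2$. So Lemma 1(a) holds with an extra factor $1/(1-\delta_0)$, and expected size $O(\kappa(q)k/(1-\delta_0))$ suffices.

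### 6.4 Putting It All Together

Figure 1 summarizes the construction when no parameter is known. The result is an ordinary stratified sample with one scale factor per record, so queries are rewritten exactly as for STRAT.

> 1. Identify the fundamental regions as in [2].
> 2. Sort the narrow queries by mass and assign their levels.
> 3. Compute the sweeps of b, of v, and of $v_J$ for every block J.
> 4. Add the sweeps to $m^2\nu$, and multiply by the constant from Section 4.1.
> 5. Draw the stratified sample of Lemma 1(a).

**Figure 1. Building a parameter-free sample.**

## 7 LOWER BOUNDS

We construct many disjoint classes of queries. For each class there is a setting in which that class dominates the optimal error. A sample that is good in all settings must then spend Ω(k) records on every class.

### 7.1 Arbitrary Scale Factors

**Lemma 5:** Let δ < 1. Suppose a scheme, possibly biased, has size K and takes $K_i$ records from $Q_i$ in expectation. If $n\mu_i\ge\max\{2,4K\}$, then

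$$\mathrm{MSE}_i\ge\frac{1-\delta}{10\,(1+2K_i+2\gamma K)}.$$

**Proof:** First fix X, with support S of size at most 2K. Let

$$\chi=1-\sum_{t\in S}\frac{Z_t-\rho_t}{1-\rho_t}.$$

Then $E\chi=1$ and $E[\chi Z_t]=0$ for $t\in S$. Also

$$E\chi^2=1+\sum_{t\in S}\frac{\rho_t}{1-\rho_t}\le\frac{1+|S\cap Q_i|+\gamma|S|}{1-\delta}.$$

Let $N^\circ$ count the selected records outside S. It is independent of χ, and its mean $\mu^\circ$ is at least $\max\{1,|S|\}$. Therefore

$$E[N^2\chi^2]\le E(N^\circ+|S|)^2\,E\chi^2\le5(\mu^\circ)^2E\chi^2.$$

If ε is the signed relative error, then $E[\varepsilon N\chi]=-\mu^\circ$. Cauchy–Schwarz now gives $E\varepsilon^2\ge1/(5E\chi^2)$.

For random X, the event $|S|\le2K$ has probability at least ½. Given this event, $|S\cap Q_i|$ has mean at most $2K_i$. Jensen's inequality finishes the proof. ■

### 7.2 The Workload

Choose positive integers T, H and λ with $H^2\le\lambda$ and $2TH\le2^\lambda$, and choose $\eta\in(0,2]$. We take η = 1 whenever H > 1. For $1\le\ell\le T$ and $0\le h<H$, put

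$$G_{\ell h}=60\lambda\ell+2\big(4H^2-(H+h)^2\big),\qquad E_{\ell h}=20\lambda\ell+4H(H-h).$$

The second summands lie in $(0,6\lambda]$ and $(0,4\lambda]$ respectively.

Class (ℓ,h) consists of $g_{\ell h}=2^{G_{\ell h}}$ queries, each of mass $s_\ell=2^{-60\lambda\ell-7\lambda}$. The total mass is at most $TH2^{-\lambda}\le\frac12$, so we can make all queries disjoint. The class has total weight $W_{\ell h}$ proportional to $2^{-E_{\ell h}/\eta}$, shared equally among its queries. After normalization, every query has weight at least

$$2^{-(67+24/\eta)\lambda T}. \tag{9}$$

With class (ℓ,h) we associate the setting and the target value

$$\gamma=2^{-60\lambda\ell-14\lambda},\qquad\theta=\eta(1+h/H),\qquad\sigma=g_{\ell h}W_{\ell h}^\theta .$$

**Lemma 6:** If $k\ge6r$, then in this setting some stratified sample of at most k records has squared $L_p$ error $O(\sigma/k)$, with an absolute implied constant.

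**Proof:** Start from ν. Spread an additional amount ξ evenly over the queries of each class $(\ell',h')$, where

$$\xi=\begin{cases}2^{-|h'-h|}&\text{if }\ell'=\ell,\\ 2^{-\lambda d}&\text{if }\ell'=\ell-d<\ell,\\ 0&\text{if }\ell'>\ell.\end{cases}$$

The resulting allocation y has $|y|\le5$.

Write $g',W',s'$ for the parameters of class $(\ell',h')$. Its queries have $B_i\le1$ and $A_i\le s'$, and also $A_i\le s'^2g'/\xi$ when ξ > 0. Now

$$V_i\le\frac{A_i+4\gamma B_i}{(s'+\gamma)^2},$$

and $\gamma/s'^2\le g'$ for $\ell'\le\ell$. Hence $V_i(y)\le5g'/\xi$ for $\ell'\le\ell$, and $V_i(y)\le4/\gamma$ for $\ell'>\ell$.

Put $\alpha=1+h/H\in[1,2)$, so that $W'^\theta$ is proportional to $2^{-\alpha E_{\ell'h'}}$. There are three cases.

- If $\ell'=\ell$, then $G_{\ell h'}-\alpha E_{\ell h'}$ equals $-2(h'-h)^2$ plus a term independent of $h'$. So $g'W'^\theta=\sigma\,2^{-2(h'-h)^2}$.
- If $\ell'=\ell-d$ with $d\ge1$, then $\log_2(g'W'^\theta/\sigma)\le-60\lambda d+6\lambda+2(20\lambda d+4\lambda)\le-6\lambda d$.
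- If $\ell'=\ell+d$ with $d\ge1$, then $\log_2\big(W'^\theta/(\gamma\sigma)\big)\le14\lambda-(20\lambda d-4\lambda)\le-2\lambda d$.

By subadditivity over the classes,

$$\sqrt{[V(y)]_\theta/\sigma}\le\sum_{j\in\mathbb Z}\sqrt{5\cdot2^{|j|-2j^2}}+H\sum_{d\ge1}\Big(\sqrt{5\cdot2^{-5\lambda d}}+2\cdot2^{-\lambda d}\Big)=O(1).$$

Apply Lemma 1(a) to y/6. The sample has at most $5k/6+r\le k$ records, and the bounds on $V_i$ above grow by a factor of 6. ■

### 7.3 Proof of Theorem 2

Let λ be large in terms of δ, and let $k\ge2^\lambda r$. Choose n so that all query sizes are integers and $ns_T\ge8THk$.

Consider a scheme of size K that matches the best stratified sample in all TH settings. We show that $K=\Omega(THk)$. We may assume $K\le THk$, so that Lemma 5 applies to every query.

Let $K_{\ell h}$ be the expected number of sampled records in class (ℓ,h). By Lemma 5 and the convexity of $u\mapsto u^{-1/\theta}$, the squared $L_p$ error in the setting of that class is at least

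$$\frac{(1-\delta)\,\sigma}{10\,(g_{\ell h}+2K_{\ell h}+2\gamma g_{\ell h}K)}.$$

By Lemma 6, the sum in parentheses must be $\Omega((1-\delta)k)$. But $g_{\ell h}\le r\le2^{-\lambda}k$, and $\gamma g_{\ell h}K\le2^{-8\lambda}THk\le2^{-7\lambda}k$. Hence $K_{\ell h}=\Omega((1-\delta)k)$. The classes are disjoint, so $K=\Omega((1-\delta)THk)$.

It remains to choose the parameters. Let $\Lambda=(\log_2q)/(67+24/\eta)$. By (9), all weights are at least 1/q provided $\lambda T\le\Lambda$.

- *Case 1.* Take η = 1, T = 1, $\lambda=\lfloor\Lambda\rfloor$ and $H=\lfloor\sqrt\lambda\rfloor$. No class has $\ell'>\ell$, so every step remains valid with γ = 0. We get $TH=\Omega(\sqrt{\log q})$.
- *Case 2.* Take η = 2/p, H = 1, $\lambda=\lceil\log_2\Lambda\rceil+1$ and $T=\lfloor\Lambda/\lambda\rfloor$. Every setting has θ = 2/p, and $TH=\Omega(\log q/\log\log q)$.
- *Case 3.* Take η = 1, define λ and T by the same formulas as in Case 2, and let $H=\lfloor\sqrt\lambda\rfloor$. We get $TH=\Omega(\log q/\sqrt{\log\log q})$.

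In Cases 1 and 3, every setting has $p\in(1,2]$. ■

## 8 EXTENSIONS FOR MORE GENERAL WORKLOADS

### 8.1 GROUP BY Queries

In [2], a GROUP BY query is lifted by replacing it with one selection per group and dividing its weight equally. Theorem 1 then applies to COUNT queries with GROUP BY, provided every resulting weight is at least 1/q. Each class in Section 7.2 can be written as a single GROUP BY query with a selection. The lower bounds therefore need only O(κ(q)) such queries.

### 8.2 SUM Queries

Suppose all queries sum the same positive column, and the regions have been refined as in [2, Section 7.2.1]. The approximate error formula of [2, Section 7.2.2] is then our $V_i/k$, with f = 0 and with $\nu_j$ equal to the share of the column total in region j. The proof of (3) uses only this formula. So the upper bounds of Table 1 carry over to that formula, with allocations over the same regions as competitors. We do not claim them for the exact error of SUM queries.

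## 9 SUMMARY

For lifted COUNT workloads with weights at least 1/q and with $k\ge r$, one stratified sample can match every tuned unbiased sample of size k, and the worst-case overhead is $\Theta(\log q/\sqrt{\log\log q})$. For the mean squared error alone it is $\Theta(\log q/\log\log q)$. These bounds are asymptotic: we have not optimized the constants or run experiments. Our lower bounds allow biased samples, but our upper bounds compete only with unbiased ones. Whether one sample can also match every tuned biased sample remains open.
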